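# Myopic Adversarial Channels Without a Key: Gaussian Secrecy Capacity and Sufficiently Myopic Additive Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A myopic jammer sees a noisy copy of the whole codeword and then chooses a cost-limited jamming signal. We study such channels when the transmitter and receiver share no randomness.

For the vector Gaussian channel with arbitrary channel matrices and independent noises at the receiver and the jammer, we find the secrecy capacity against the jammer for all powers. The formula is single-letter. It admits only those input covariances for which the jammer's budget is too small to transmit his own estimation error.

The same restriction gives the ordinary capacity whenever that capacity exceeds the capacity of the channel to the jammer. This holds for the Gaussian channels above, and for additive channels on finite abelian groups with any cost function and any finite memoryless observation channel. For general finite channels we prove a corresponding achievability theorem.

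The converse forges a codeword from the jammer's posterior. The secrecy codes hide sparse pilots in artificial noise, so that the noise authenticates the message without being decoded.

## I. Introduction and prior work

Alice wants to send a message to Bob while a third party, James, listens and jams. James knows the code. He receives a noisy copy of the entire transmission and then picks a jamming signal subject to a cost constraint. Such a jammer is called *myopic*. We ask what Alice and Bob can achieve with no common randomness.

With unlimited common randomness, the capacity is a max–min of mutual information (Sarwate [3]; see also Médard [4]). Without it, James can impersonate Alice. For a jammer who observes nothing, Csiszár and Narayan [5] found the exact price: the maximum must be restricted to inputs that are too expensive to *symmetrize*.

For myopic jammers, Dey, Jaggi and Langberg [2] reached the randomized capacity on a class of finite channels. Budkuley et al. [6] gave a symmetrizability condition for zero capacity.

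Zhang, Vatedka, Jaggi and Sarwate [1] treated the scalar quadratically constrained channel, with powers $P$ for Alice and $N$ for James, and noise variance $\sigma^2$ at James. Their codes reach the randomized capacity when $N<P\sigma^2/(P+\sigma^2)$. Their symmetrization attack needs the larger power $P(P+\sigma^2)/(2P+\sigma^2)$. They also gave bounds for the case where the message must be kept secret from James.

Secrecy against a passive listener with several antennas is well understood [7]–[9]. Work on arbitrarily varying wiretap channels mostly separates the jammer from the eavesdropper, and its general formulas are multi-letter [10].

We consider two families of memoryless channels.

- **Gaussian channels.** For arbitrary real matrices $H,G,E$, Bob and James receive
$$Y=HX+GS+\xi,\qquad Z=EX+W,\tag{1}$$
where $\xi$ and $W$ are independent standard Gaussian vectors. The costs are $c_A(x)=\|x\|^2$ and $c(s)=\|s\|^2$.
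- **Finite channels.** The alphabets are finite, the transition laws are $p(y|x,s)$ and $p(z|x)$, and the costs $c_A,c$ are finite and nonnegative, each vanishing at some letter.

A finite channel is *additive* if $S$ and $Y$ range over an abelian group containing the input alphabet, and $Y=X+S$. We also call every Gaussian channel additive.

In both families, Alice obeys $\sum_i c_A(x_i)\le nP$ and James obeys $\sum_i c(s_i)\le nN$, where $P,N>0$. Alice may use private randomness. James may choose $S^n$ as any randomized function of $Z^n$.

The error probability $P_e$ is averaged over a uniform message $M$ and maximized over James's strategies. The capacity $C$ is the supremum of rates at which $P_e\to0$. The secrecy capacity $C_{\rm sec}$ also requires $I(M;Z^n)=o(n)$.

### A. Organization of the paper

Sec. II describes the results and methods, and Sec. III compares them with earlier work. Notation and preliminaries follow in Secs. IV and V. The theorems are stated in Sec. VI and the converses are proved in Sec. VII. Sec. VIII gives a general coding lemma, which is applied to Gaussian channels in Sec. IX and to finite channels in Sec. X.

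## II. Overview of results and proof techniques

### A. Overview of results

For an input distribution $Q$, let $L(Q)$ be James's least error in estimating Alice's signal, measured by his own jamming cost. On additive channels, when James cannot decode the message, the Csiszár–Narayan restriction becomes $L(Q)>N$.

- **Secrecy.** We determine $C_{\rm sec}$ for every channel (1) and all $P,N>0$. No degradedness is assumed.
- **Sufficient myopia.** We determine $C$ for every additive channel on which it exceeds the capacity $C_J$ of James's observation channel.
- **General finite channels.** Deterministic codes achieve the worst-case mutual information of any input that James cannot symmetrize, provided that it exceeds his own mutual information.

We do not determine $C$ when $C\le C_J$, unless $C_J=0$. That range includes the omniscient jammer, and hence the open problem of optimal codes with a given minimum distance.

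### B. Proof techniques for converse results

James draws a second codeword from his posterior and transmits its deviation from his estimate. Bob then receives a symmetric function of two exchangeable codewords. The attack costs only James's estimation error. If James cannot decode, the two codewords carry different messages.

We combine this with memoryless attacks, which include the scale-and-babble attack of [1], [3].

### C. Proof techniques for achievability results

Bob subtracts a candidate codeword and measures what remains. For the true codeword, the jamming contributes at most $N$. For a forged one, the remainder contains James's estimation error, which he cannot cancel with any amount of power.

Secrecy makes this test harder to run. To raise $L(Q)$ above $N$, Alice may have to transmit in directions where James hears better than Bob. Coded signals in those directions reduce the secrecy rate. Artificial noise avoids that loss, but Bob does not know the noise and cannot subtract it.

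We let the codebook fix the artificial noise at a small fraction of the positions, which we call *pilots*. James cannot locate the true pilots, so he cannot concentrate his power on them. He can locate the pilots of a forgery, but he cannot remove his estimation error there. Bob therefore gets the full benefit of the test at an arbitrarily small cost in rate.

## III. Comparison with other works

The reverse list-decoding condition of [1] is the scalar case of $L(Q)>N$. Corollary 4 shows that the condition is necessary for secrecy and for rates above $C_J$. Our coding lemma replaces the oracle and list-decoding arguments of [1], [2] with a maximal inequality. We keep a version of their grid argument.

The general theorem of [2] assumes that $Y$ is a function of $(X,S)$ and that
$$\max H(X|Y,S)+\max H(Y|X)<H(X|Z),$$
with maxima over attacks. On such a channel, a symmetrizing attack in the sense of Sec. V has
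$$H(Y|X)=H(Y|X')\ge H(Y|Z,S)\ge H(X|Z)-H(X|Y,S).$$
Their condition thus excludes symmetrization, and Theorem 3 contains their result under a cost constraint. They also note that their proof does not allow a prefix channel for secrecy. Theorem 1 needs one.

With $G=0$, Theorem 1 recovers the multi-antenna wiretap capacity [7]. The function $\Phi$ below and Lemma 6 come from [8]. The optimality of a Gaussian prefix channel against a passive listener is from [9], and saddle points for compound Gaussian wiretap channels appear in [11]. With $E=0$, Theorem 2 gives the capacity of the oblivious vector channel for all $H,G$; parallel channels were solved in [12].

Two ideas have relatives in authentication. An adversary who imitates Alice using his own observation appears in the simulatability condition of Maurer and Wolf [13]. Graves et al. [14] use message-dependent artificial noise to detect a myopic attacker. There Bob may reject a transmission, whereas here he must decode it.

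## IV. Notation

Logarithms are natural, $\log^+t=\max(\log t,0)$, and $\sup\emptyset=0$. We write $\preceq$ for the positive semidefinite order, $G^+$ for the pseudoinverse, and $\|v\|_\Omega^2=v^T\Omega v$. Total variation distance is $\mathrm{TV}$. A sequence is *admissible* if it meets its cost constraint.

## V. Preliminaries

**Inputs and attacks.** An *input* $Q$ is a distribution for $X$ in the finite case. In the Gaussian case it is a covariance matrix, and $X\sim\mathcal N(0,Q)$. The inputs with $\mathbb Ec_A(X)\le P$ form a compact convex set $\mathcal Q$. We call $Q$ *interior* if $\mathbb Ec_A(X)<P$ and, in the Gaussian case, $Q\succ0$.

A *single-letter attack* $\theta$ generates $S$ from $Z$ and independent randomness, with $\mathbb Ec(S)\le N$. In the Gaussian case we include only linear functions of $Z$ plus independent centered Gaussian noise. This restriction concerns the formulas only; James's actual strategies remain arbitrary. Define
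$$I_B(Q)=\min_\theta I(X;Y),\qquad I_J(Q)=I(X;Z),\qquad C_J=\max_{Q\in\mathcal Q}I_J(Q).$$

On a finite channel, $Q$ is *symmetrizable* if a pair $(X',S)$ can be generated from $Z$, with $\mathbb Ec(S)\le N$, so that $(X,X',Y)$ and $(X',X,Y)$ have the same law.

**Estimation error.** On a finite additive channel, put $\phi(x)=x$. On a Gaussian channel with $\operatorname{range}H\subseteq\operatorname{range}G$, put $\phi(x)=G^+Hx$. Thus $\phi(x)$ is the jamming letter that imitates $x$. Define
$$L(Q)=\min_{\hat\phi}\ \mathbb E\,c\big(\phi(X)-\hat\phi(Z)\big).\tag{2}$$
In the Gaussian case a linear estimator is optimal, and
$$L(Q)=\operatorname{tr}\big(G^+HD_Z(G^+H)^T\big),\qquad D_Z=Q-QE^T(I+EQE^T)^{-1}EQ.$$
The function $L$ is continuous. It is concave because it is a minimum of affine functions. If $\operatorname{range}H\not\subseteq\operatorname{range}G$, we set $L\equiv\infty$.

**Secrecy rate.** A Gaussian attack turns Bob's channel into $Y=H_\theta X+{}$noise, where the noise is Gaussian with covariance $\Sigma_\theta\succeq I$. Put $\Gamma_\theta=H_\theta^T\Sigma_\theta^{-1}H_\theta$ and
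$$\Phi(Q,\Gamma)=\frac12\sum_i\log^+\lambda_i\Big((I+QE^TE)^{-1}(I+Q\Gamma)\Big),\qquad R_{\rm sec}(Q)=\min_\theta\Phi(Q,\Gamma_\theta).\tag{3}$$
The eigenvalues $\lambda_i$ are positive. For $Q\succ0$, the matrix in (3) is $D_ZD_\theta^{-1}$, where $D_\theta=\operatorname{Cov}(X|Y)$.

Writing attacks in terms of the whitened observation makes their parameter set compact and independent of $Q$. Hence $R_{\rm sec}$ and $I_B$ are continuous in the Gaussian case. In the finite case, $I_B$ is lower semicontinuous by compactness.

**Standard facts.**

1. *Strong converse* [15]. At a fixed rate above $C_J$, every guess of $M$ from $Z^n$ is correct with probability $o(1)$.
2. *Soft covering* [16]. Let $w=dP_{UZ}/d(P_U\times P_Z)$, and let $U_1,\dots,U_J$ be independent with law $P_U$. For every $\beta>0$,
$$\mathbb E\,\mathrm{TV}\Big(\frac1J\sum_jP_{Z|U=U_j},\,P_Z\Big)\le\mathbb P\big(w(U,Z)>\beta\big)+\tfrac12\sqrt{\beta/J}.$$
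3. *Anderson's inequality* [17]. If $e$ is centered Gaussian and $r\ge0$ has symmetric convex sublevel sets, then $\mathbb Er(e+t)\ge\mathbb Er(e)$ for all $t$.
4. *Spectral functions* [18]. If $f$ is convex on $(0,\infty)$, then $\operatorname{tr}f(D)$ is convex for $D\succ0$. Each subgradient at $D$ is diagonal in some orthonormal eigenbasis of $D$, and its entry at the eigenvalue $d_i$ lies in $\partial f(d_i)$.

## VI. Formal statements of main results

**Theorem 1.** For every Gaussian channel (1) and all $P,N>0$, the secrecy capacity without common randomness is
$$C_{\rm sec}=\sup\{R_{\rm sec}(Q):\ Q\succeq0,\ \operatorname{tr}Q\le P,\ L(Q)>N\}.$$
At every smaller positive rate there are codes for which $I(M;Z^n)\to0$ and the error vanishes uniformly over messages, even if James is told the message.

**Theorem 2.** For an additive channel, Gaussian or finite, let
$$C^*=\sup\{I_B(Q):\ Q\in\mathcal Q,\ L(Q)>N\}.$$
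Then $C\le\max(C^*,C_J)$. If $C^*>C_J$, then $C=C^*$ and deterministic codes suffice. In particular, $C=C^*$ whenever either exceeds $C_J$.

**Theorem 3.** On any finite channel, suppose that $Q\in\mathcal Q$ is not symmetrizable and $I_B(Q)>I_J(Q)$. Then deterministic codes achieve every rate below $I_B(Q)$. If this $Q$ also maximizes $I_B$, then $C=I_B(Q)$.

**Corollary 4.** Consider the scalar model of [1], where Bob has no noise and James's noise has variance $\sigma^2$. Let $C_{\rm rand}$ be its capacity with unlimited common randomness. Then
$$C_{\rm sec}=\begin{cases}C_{\rm rand}-\frac12\log(1+P/\sigma^2),&N<\dfrac{P\sigma^2}{P+\sigma^2},\\[6pt]0,&\text{otherwise.}\end{cases}$$
In the second case, $C\le\frac12\log(1+P/\sigma^2)$.

**Example.** Take $H=I_2$, $G=\operatorname{diag}(1,\frac14)$, $E=(0\ \ 2)$, $P=\frac54$ and $N=3$. Either of Alice's antennas alone has secrecy capacity zero. Together they give
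$$C_{\rm sec}=\tfrac12\log\tfrac54 .$$
Dropping the restriction $L(Q)>N$ would give $\frac12\log\frac{21}{16}$, so the restriction can lower the capacity without making it zero. Also, $I_B(Q)<I_J(Q)$ at every $Q$ that meets the restriction. The usual secrecy rate $I(X;Y)-I(X;Z)$ therefore yields nothing here.

The corollary and the example are verified in Appendix B.

## VII. Converse: posterior symmetrization

### A. The attack

Assume that the channel is additive and $L$ is finite. If Alice sends $x$ and James sends $\phi(x')-t$, Bob receives
$$H(x+x')-Gt+\xi\qquad\text{or}\qquad x+x'-t.\tag{4}$$
Both expressions are symmetric in $(x,x')$.

**Lemma 5.** Fix a code and a possibly randomized function $\hat\phi^n$ of $Z^n$. Let $\mathcal F$ be the event $\sum_ic(\phi(X_i)-\hat\phi_i)\le nN$. Let $(M',X'^n)$ be a fresh sample from the conditional law of $(M,X^n)$ given $Z^n$. Then
$$P_e\ge\tfrac12\big(\mathbb P(\mathcal F)^2-\mathbb P(M'=M)\big).$$

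*Proof.* Let $\mathcal F'$ be the event $\mathcal F$ with $X'^n$ in place of $X^n$. James sends $S_i=\phi(X_i')-\hat\phi_i$ on $\mathcal F'$, and a zero-cost sequence otherwise.

Given $(Z^n,\hat\phi^n)$, the pairs $(M,X^n)$ and $(M',X'^n)$ are independent and identically distributed. Jensen's inequality gives $\mathbb P(\mathcal F\cap\mathcal F')\ge\mathbb P(\mathcal F)^2$.

Let $\mathcal G=\mathcal F\cap\mathcal F'\cap\{M\ne M'\}$. Swapping the two pairs preserves the joint law and the event $\mathcal G$. By (4), it also preserves Bob's observation on $\mathcal G$. Hence
$$\mathbb P(\mathcal G,\hat M=M)=\mathbb P(\mathcal G,\hat M=M')\le\mathbb P(\mathcal G,\hat M\ne M),$$
and $P_e\ge\mathbb P(\mathcal G)/2$. ∎

We also need the following known inequality, proved in Appendix A for completeness.

**Lemma 6** ([8])**.** Let Bob's channel be memoryless linear Gaussian, with matrix $\Gamma$ as in Sec. V. If $M\to X^n\to(Y^n,Z^n)$ and $\bar Q=\frac1n\sum_i\mathbb EX_iX_i^T$, then
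$$I(M;Y^n)-I(M;Z^n)\le n\Phi(\bar Q,\Gamma).$$

### B. Proof of the converses

Fix codes of rate $R>0$ with $P_e\to0$. Let $\hat Q_n\in\mathcal Q$ be the type of $X^n$, or $\frac1n\sum_iX_iX_i^T$ in the Gaussian case. Pass to a subsequence along which the law of $\hat Q_n$ converges, and let $Q$ be a point in the support of the limit. Every neighborhood of $Q$ then contains $\hat Q_n$ with probability bounded away from zero for large $n$.

We use one observation repeatedly. Fix a single-letter attack, or a single-letter estimator (linear in the Gaussian case), and apply it independently at each position. Given $X^n$, the resulting cost per letter has variance $O(1/n)$, and its mean is an affine function of $\hat Q_n$.

**Step 1: $R\le I_B(Q)$, and $R\le R_{\rm sec}(Q)$ for Gaussian secrecy codes.**

Fix an attack with cost strictly below $N$ at $Q$. James applies it letter by letter, and sends a zero-cost sequence if the result is inadmissible. Let $\mathcal E$ be the event that $\hat Q_n$ lies in a small convex neighborhood of $Q$, and let $p_n=\mathbb P(\mathcal E)$.

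Given $\mathcal E$, the attack is admissible with probability $1-o(1)$. So, given $\mathcal E$, Bob decodes with error $o(1)$ over the induced memoryless channel. Also,
$$H(M|\mathcal E)\ge H(M)+\log p_n,\qquad I(M;Z^n|\mathcal E)\le\frac{I(M;Z^n)+\log2}{p_n}.$$
Fano's inequality gives $nR\le I(M;Y^n|\mathcal E)+o(n)$.

The input $\bar Q=\mathbb E[\hat Q_n|\mathcal E]$ lies in the neighborhood. The standard single-letter bound shows that $I(M;Y^n|\mathcal E)\le nI(X;Y)$, evaluated at $\bar Q$. For Gaussian secrecy codes, $I(M;Z^n|\mathcal E)=o(n)$, and Lemma 6 gives $R\le\Phi(\bar Q,\Gamma_\theta)+o(1)$.

Now shrink the neighborhood. Every attack of cost $N$ is a limit of cheaper attacks, so Step 1 follows by continuity. This step does not use additivity, and it proves the converse in Theorem 3.

For Theorems 1 and 2 we are done if $L\equiv\infty$. Otherwise, suppose that the codes are secret or that $R>C_J$. Then $\mathbb P(M'=M)\to0$, by Fano's inequality or Fact 1 respectively. Lemma 5 shows that
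$$\mathbb P(\mathcal F)\to0\quad\text{for every estimator.}\tag{5}$$

**Step 2: $L(Q)\ge N$.**

Suppose $L(Q)<N$, and use the optimal estimator for $Q$ at each position. When $\hat Q_n$ is close to $Q$, the event $\mathcal F$ has conditional probability $1-o(1)$. This contradicts (5).

**Step 3: $L(Q_1)>N$ for some $Q_1\in\mathcal Q$.**

Suppose not. The risk in (2) is affine in the input. It is also affine in a randomized estimator in the finite case, and convex and coercive in a linear estimator in the Gaussian case. By the minimax theorem, one estimator has risk at most $N$ throughout $\mathcal Q$.

Given any admissible $X^n$, the total cost of this estimator has mean at most $nN$. Let $\Xi$ be the total cost minus its mean. If $\Xi$ is not identically zero, then
$$\mathbb P(\Xi\le0)\ge\frac{(\mathbb E|\Xi|)^2}{4\,\mathbb E\Xi^2}\ge\frac{(\mathbb E\Xi^2)^2}{4\,\mathbb E\Xi^4},$$
by the Cauchy–Schwarz and Hölder inequalities.

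The last ratio is bounded below uniformly. In the Gaussian case, $\Xi$ is a quadratic polynomial in Gaussian variables, so hypercontractivity gives $\mathbb E\Xi^4\le81(\mathbb E\Xi^2)^2$. In the finite case, $\Xi$ is a sum of independent terms with finitely many possible laws. Thus $\mathbb E\Xi^2$ is bounded away from zero, and $\mathbb E\Xi^4\le3(\mathbb E\Xi^2)^2+(\max c)^2\,\mathbb E\Xi^2$. In both cases $\mathbb P(\mathcal F)$ is bounded away from zero, contradicting (5).

**Conclusion.** By concavity, $L((1-t)Q+tQ_1)>N$ for every $t\in(0,1]$. Let $t\to0$ and use Step 1 with lower semicontinuity. This proves the converses of Theorems 1 and 2. ∎

## VIII. A coding lemma for myopic jammers

### A. Coding scheme

Fix a Markov chain $U\to X\to Z$ with $I(U;Z)<\infty$ and an interior input.

**Codebook construction.** Draw words $U^n(j)$ independently from $P_U^{\otimes n}$. Each message owns a set of indices.

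**Encoder.** Alice picks one of her message's indices uniformly and passes its word through $P_{X|U}^{\otimes n}$. If the result is inadmissible, she sends a zero-cost sequence. Averaged over the codebook, this has exponentially small probability, so we may omit it from the analysis.

**Decoder.** Each word $u$ has an acceptance set $\mathcal A(u)$ of output sequences. As in [5], Bob may also compare words in pairs, through an asymmetric relation "$u$ beats $u'$ at $y$". We say that $u'$ *confuses* $u$ at $y$ if $y\in\mathcal A(u')$ and $u$ does not beat $u'$.

Bob looks for an accepted word that is not confused by any word of another message, and outputs its message. By asymmetry, at most one message qualifies.

### B. Error events

Let $(U^n,X^n,Z^n)$ have the i.i.d. law, and let $Y_s$ be the output for input $X^n$ and a fixed jamming sequence $s$. Suppose that there are sets $\mathcal T_n$ with $\mathbb P(Z^n\in\mathcal T_n)\to1$, and constants $R_0,\delta>0$, such that the following hold for large $n$, uniformly over $z\in\mathcal T_n$, admissible $s$, and all $y,u'$.

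- **(A1)** $\mathbb P(Y_s\notin\mathcal A(U^n)\mid Z^n=z)=o(1)$.
- **(A2)** $\mathbb P(y\in\mathcal A(U^n))\le e^{-nR_0}$.
- **(A3)** $\mathbb P(u'\text{ confuses }U^n\text{ at }Y_s\mid Z^n=z)\le e^{-n\delta}$.

For a set $\mathcal B$ of indices, let Alice send a uniform index from $\mathcal B$. Let $e(\mathcal B)$ be the largest probability, over James's strategies, that her word is rejected or is confused by a word outside $\mathcal B$.

**Lemma 7.** Assume (A1)–(A3), and fix $I(U;Z)<R_2<R_1<R_0$. If the codebook has at most $e^{nR_1}$ words and $\mathcal B$ is a fixed set of at least $e^{nR_2}$ indices, then $\mathbb E\,e(\mathcal B)\to0$.

*Proof.* We begin with a maximal inequality. For each $s$ in a finite set $\mathcal S$, let the variables $\zeta_j(s)\in[0,\beta]$ be independent across $j$. Then
$$\mathbb E\max_s\sum_j\zeta_j(s)\le2\max_s\sum_j\mathbb E\zeta_j(s)+\beta\log|\mathcal S|.\tag{6}$$
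Indeed, Jensen's inequality and the bound $e^t\le1+2t$ on $[0,1]$ give
$$\exp\Big(\frac1\beta\,\mathbb E\max_s\sum_j\zeta_j(s)\Big)\le\sum_s\exp\Big(\frac2\beta\sum_j\mathbb E\zeta_j(s)\Big).$$

On a finite channel, let $\mathcal S$ contain all admissible jamming sequences. On a Gaussian channel, let it be a $1/n$-net of them. Rounding to the net changes Bob's output law by at most $\|G\|/n$ in total variation. We may thus confine James to $\mathcal S$, where $\log|\mathcal S|=O(n\log n)$.

*Words outside $\mathcal B$.* Fix $z\in\mathcal T_n$. For $j\notin\mathcal B$, let $\zeta_j(s)$ be the probability in (A3) with $u'=U^n(j)$. These variables are independent across $j$ and at most $e^{-n\delta}$. By (A2), their means are at most $e^{-nR_0}$. So (6) gives
$$\mathbb E\max_s\sum_{j\notin\mathcal B}\zeta_j(s)\le2e^{-n(R_0-R_1)}+e^{-n\delta}\log|\mathcal S|=o(1).\tag{7}$$

*Words inside $\mathcal B$.* Condition on the words outside $\mathcal B$. Let $f(u,z,s)$ be the probability that $u$ is rejected or is confused by one of them, given $U^n=u$, $Z^n=z$ and jamming $s$. Put $w(u,z)=\frac{dP_{Z^n|U^n=u}}{dP_{Z^n}}(z)$. Then
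$$e(\mathcal B)=\int\max_s\frac1{|\mathcal B|}\sum_{j\in\mathcal B}w\big(U^n(j),z\big)\,f\big(U^n(j),z,s\big)\,dP_{Z^n}(z).$$

Choose $R_3$ strictly between $I(U;Z)$ and $R_2$. In expectation, the terms with $w>e^{nR_3}$ contribute at most $\mathbb P(w(U^n,Z^n)>e^{nR_3})$, which vanishes by the law of large numbers. The points $z\notin\mathcal T_n$ contribute at most $\mathbb P(Z^n\notin\mathcal T_n)$.

For fixed $z\in\mathcal T_n$, the remaining summands, including the factor $1/|\mathcal B|$, are independent and at most $e^{-n(R_2-R_3)}$. Their means add up to at most
$$\mathbb E[f(U^n,z,s)\mid Z^n=z]\le o(1)+\sum_{j\notin\mathcal B}\zeta_j(s),$$
by (A1) and the union bound. Apply (6) again, average over the outside words using (7), and integrate over $z$. ∎

### C. From the lemma to codes

**Deterministic codes.** Take $U=X$ and $I(X;Z)<R<R_0$. Choose an integer $t$ with $(1-1/t)R>I(X;Z)$. Label the messages by strings of $t$ digits, each with $\lceil e^{nR/t}\rceil$ values, and give each message one word.

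Lemma 7 applies to every set obtained by fixing one digit. A wrong message differs from the true one in some digit. A union bound over the $t$ digits therefore gives $\mathbb EP_e\to0$.

**Secrecy codes.** Assume also that the single-letter information density of $(U,Z)$ has a finite moment generating function near zero. Let $0<R<R_0-I(U;Z)$, and choose $R_2>I(U;Z)$ with $R+R_2<R_0$. Give each of $\lceil e^{nR}\rceil$ messages its own $\lceil e^{nR_2}\rceil$ words.

By Lemma 7, each message has expected error $o(1)$, even when James knows it. By Fact 2 and a Chernoff bound, $\mathbb E\,\mathrm{TV}(P_{Z^n|M=m},P_Z^{\otimes n})$ is exponentially small.

Markov's inequality yields a codebook in which a third of the messages satisfy both bounds, up to a constant factor. Discard the other messages and their words; this only removes competitors.

Let $\eta_n$ be the resulting bound on total variation, and $\mathcal M$ the remaining message set. Then $\mathrm{TV}(P_{MZ^n},P_M\times P_{Z^n})\le2\eta_n$. The continuity bound for entropy gives
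$$I(M;Z^n)\le2\eta_n\log|\mathcal M|+h_2(2\eta_n)\to0,$$
where $h_2$ is binary entropy.

It remains to construct tests that satisfy (A1)–(A3).

## IX. Achievability for Gaussian channels

By continuity, it suffices to treat an interior $Q$ with $L(Q)>N$. Let $k$ be the dimension of $X$.

### A. One linear receiver for all attacks

**Lemma 8.** There are a matrix $B$, a matrix $\Delta\succ0$, and a vector $V\in\mathbb R^k$, equal to a linear function of $X$ plus independent centered Gaussian noise, such that $\Sigma_V=\operatorname{Cov}(V)\succ0$ and
$$\mathbb E_\theta\|V-BY\|^2_{\Delta^{-1}}\le k\quad\text{for every single-letter attack }\theta,\tag{8}$$
$$\frac12\log\frac{\det\Sigma_V}{\det\Delta}-I(V;Z)=R_{\rm sec}(Q).\tag{9}$$
Alternatively, one can satisfy (8) with $V=X$ and $\frac12\log(\det Q/\det\Delta)=I_B(Q)$.

*Proof.* Identify an attack with the covariance matrix of $(Z,S)$. These matrices form a compact convex set, and the covariance of $(X,Y)$ is affine in them.

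The matrix $D_\theta$ is the least, in the order $\preceq$, of the matrices $\operatorname{Cov}_\theta(X-B_0Y)$ as $B_0$ varies. It is therefore concave in $\theta$, and
$$\mathcal D=\{D:\ 0\prec D\preceq D_\theta\text{ for some }\theta\}$$
is convex.

Choose coordinates for $X$ in which $D_Z=I$. Then $2R_{\rm sec}(Q)$ is the minimum over $\mathcal D$ of the convex, nonincreasing function $\operatorname{tr}\log^+(D^{-1})$. At a minimizer $D^*$, some subgradient $-\Psi$ satisfies
$$\operatorname{tr}\Psi D\le\operatorname{tr}\Psi D^*\quad\text{for all }D\in\mathcal D.\tag{10}$$

By Fact 4, we may rotate so that $D^*=\operatorname{diag}(d_i)$ and $\Psi=\operatorname{diag}(\psi_i)$. Here $\psi_i=1/d_i$ if $d_i<1$, $\psi_i\in[0,1]$ if $d_i=1$, and $\psi_i=0$ if $d_i>1$. Put $\rho_i=\psi_id_i\in[0,1]$, and define the coordinates of $V$ by
$$V_i=\sqrt{\rho_i}\,X_i+\sqrt{1-\rho_i}\,g_i,\qquad\Delta=\operatorname{diag}\big(\min(d_i,1)\big),$$
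with independent standard Gaussians $g_i$.

Since $\operatorname{Cov}(V|Z)=I$, we have $I(V;Z)=\frac12\log\det\Sigma_V$. This gives (9).

Next, $\rho_i/\Delta_{ii}=\psi_i$, and $\Delta_{ii}=1$ whenever $\rho_i<1$. By (10),
$$\min_B\mathbb E_\theta\|V-BY\|_{\Delta^{-1}}^2=\operatorname{tr}\Psi D_\theta+\sum_i(1-\rho_i)\le\sum_i\rho_i+\sum_i(1-\rho_i)=k.$$
The expectation is affine in $\theta$, and convex and coercive in $B$. The minimax theorem supplies a single $B$ satisfying (8).

For the last claim, maximize $\log\det D$ over $\mathcal D$ instead. Then (10) holds with $\Psi=(D^*)^{-1}$, and the same minimax step applies with $V=X$ and $\Delta=D^*$. ∎

### B. Hidden pilots

There is a matrix $\Omega\succeq0$ with
$$G^T\Omega G\preceq I,\qquad\operatorname{tr}(\Omega HD_ZH^T)>N.\tag{11}$$
If $L$ is finite, take $\Omega=(G^+)^TG^+$. Otherwise, take a large multiple of the projection onto $(\operatorname{range}G)^\perp$; this works because $D_Z\succ0$.

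Let $e\sim\mathcal N(0,HD_ZH^T+I)$ and $r(v)=\min(\|v\|_\Omega^2,\tau)$. By (11) and monotone convergence, we can fix $\tau$ and $\kappa$ so that
$$N+\operatorname{tr}\Omega<\kappa<\mathbb Er(e).\tag{12}$$

Fix $\epsilon\in(0,1]$ and a small $\eta>0$. Let $T\sim\mathrm{Bernoulli}(\epsilon)$ be independent of everything else, and set
$$U=(V,T,TX).$$
A word thus specifies $v_i$ at every position, and specifies the channel input $x_i$ at the pilots, where $t_i=1$. Its information cost is
$$I(U;Z)=(1-\epsilon)I(V;Z)+\epsilon I(X;Z).\tag{13}$$

Bob accepts a word at $y$ if all of the following hold:
$$\sum_it_i\ge\frac{\epsilon n}2,\qquad\sum_i\|v_i\|^2_{\Sigma_V^{-1}}\ge n(k-\eta),\tag{14}$$
$$\sum_i\|v_i-By_i\|^2_{\Delta^{-1}}\le n(k+\eta),\tag{15}$$
$$\sum_{i:\,t_i=1}\big(r(y_i-Hx_i)-\kappa\big)\le0.\tag{16}$$
No word beats another. Let $\mathcal T_n$ consist of the $z$ whose empirical second-moment matrix is within $n^{-1/4}$ of $\operatorname{Cov}(Z)$.

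### C. Verification of (A1)–(A3)

**(A1).** Condition on $Z^n=z\in\mathcal T_n$ and fix an admissible $s$. The vectors $V_i-BY_i$ are independent Gaussians. Their covariance is fixed, and their means are linear in $(z_i,s_i)$.

Divided by $n$, the left side of (15) therefore has variance $O(1/n)$. Its mean is an affine function of the empirical second-moment matrix of $(z_i,s_i)$. These matrices are bounded, and each limit point is the covariance of a single-letter attack. By (8), the mean is at most $k+o(1)$, uniformly. Chebyshev's inequality gives (15) with probability $1-o(1)$. The same reasoning gives (14).

For the true word, the residual at a pilot is $Gs_i+\xi_i$. The flags $T_i$ are independent of $Z^n$ and of Bob's noise. By (11), the mean of the left side of (16) is at most
$$\epsilon\sum_i\big(\|s_i\|^2+\operatorname{tr}\Omega-\kappa\big)\le-\epsilon n(\kappa-N-\operatorname{tr}\Omega).$$
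The terms are bounded and independent, so (12) and Hoeffding's inequality give (16).

**(A2).** If (14) and (15) hold, the density of $V^n$ at $v$ is at most $e^{-nR_0}$ times the density of $\bigotimes_i\mathcal N(By_i,\Delta)$ at $v$, where
$$R_0=\frac12\log\frac{\det\Sigma_V}{\det\Delta}-\eta.$$
Integrating over $v$ proves (A2).

**(A3).** Fix any word $u'$. It can be accepted only if it has at least $\epsilon n/2$ pilots. Given $z$ and $s$, the residuals $Y_i-Hx_i'$ at its pilots are independent, and each is distributed as $e$ plus a constant. By Fact 3, each term of (16) has mean at least $\mathbb Er(e)-\kappa>0$. Hoeffding's inequality bounds the probability of acceptance by
$$\exp\big(-\epsilon n(\mathbb Er(e)-\kappa)^2/\tau^2\big).$$

### D. Completing the proofs

Given $T$, the information density of $(U,Z)$ is a quadratic polynomial in Gaussian variables. So the secrecy construction of Sec. VIII-C applies. By (9) and (13), it achieves every positive rate below
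$$R_{\rm sec}(Q)-\eta-\epsilon I(X;Z).$$
Letting $\epsilon,\eta\to0$ proves Theorem 1.

For Theorem 2, choose an interior $Q$ with $L(Q)>N$ and with $I_B(Q)>C_J$ close to $C^*$. Use the last part of Lemma 8, with $V=X$ and $\epsilon=1$. The deterministic construction achieves every rate below $I_B(Q)-\eta$. ∎

## X. Achievability for finite channels

*Proof of Theorem 3.* By compactness, the symmetrizable inputs form a closed set. Since $I_B$ is lower semicontinuous, we may assume that $Q$ is interior.

Take $U=X$. Let $\mathcal T_n$ consist of the sequences of positive probability whose type is within $n^{-1/4}$ of $P_Z$. Bob accepts $x$ at $y$ if their empirical mutual information is at least $I_B(Q)-\eta$. The method of types gives (A2) with $R_0=I_B(Q)-2\eta$.

For $z\in\mathcal T_n$ and admissible $s$, every limit point of the joint types of $(z,s)$ describes a single-letter attack. Given $z$ and $s$, the joint type of $(X^n,Y_s)$ concentrates uniformly around its mean. This gives (A1).

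For (A3), consider all laws $\mu$ of $(X,X',Y)$ obtained by generating $(X',S)$ from $Z$ at cost at most $N$. The arrays
$$\mu(x,x',y)-\mu(x',x,y)$$
form a compact convex set. It omits zero because $Q$ is not symmetrizable. Separation gives a function $\psi(x,x',y)$, antisymmetric in $(x,x')$, and a constant $\gamma>0$ such that $\mathbb E_\mu\psi\ge2\gamma$ for all these $\mu$.

Say that $x$ beats $x'$ at $y$ if $\sum_i\psi(x_i,x_i',y_i)>0$. Fix $x'$, $z\in\mathcal T_n$ and $s$. Applying the limit-point argument to the joint type of $(z,x',s)$ shows that $\sum_i\psi(X_i,x_i',Y_i)$ has conditional mean at least $n\gamma$ for large $n$. Hoeffding's inequality gives (A3). Sec. VIII-C completes the proof. ∎

*Achievability in Theorem 2 for finite channels.* If $Q$ is symmetrizable on an additive channel, then
$$N\ge\mathbb Ec(Y-X)=\mathbb Ec(Y-X')=\mathbb Ec\big(X-(X'-S)\big)\ge L(Q),$$
because $X'-S$ is generated from $Z$. So no input with $L(Q)>N$ is symmetrizable. If $C^*>C_J$, Theorem 3 applies to such inputs with $I_B(Q)$ arbitrarily close to $C^*$. ∎

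## XI. Concluding remarks/future directions

1. Without secrecy, rates at or below $C_J$ remain open. James may then know the message, in which case a sample from his posterior is no forgery.
2. Posterior symmetrization uses the whole observation before jamming begins. Our achievable rates hold against a causal jammer, but our converses need not.
3. Theorem 1 uses the independence of the two noises. With correlated noises, James can cancel part of Bob's noise at the pilots of a forgery.
4. For non-additive finite channels, we do not know whether the symmetrizability condition of Theorem 3 has a matching converse.

## Appendix A: Proof of Lemma 6

Write $X_i=\bar Q^{1/2}\tilde X_i$, where $\frac1n\sum_i\mathbb E\tilde X_i\tilde X_i^T\preceq I$. Put
$$B_1=I+\bar Q^{1/2}\Gamma\bar Q^{1/2},\qquad B_2=I+\bar Q^{1/2}E^TE\bar Q^{1/2}.$$
The eigenvalues in (3) are those of $K=B_2^{-1/2}B_1B_2^{-1/2}$. Let $K'$ be $K$ with its eigenvalues below one raised to one. Then $B_3=B_2^{1/2}K'B_2^{1/2}$ dominates both $B_1$ and $B_2$.

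Let $F=(B_3-B_2)^{1/2}$ and $Y_i'=F\tilde X_i+\xi_i'$, with fresh standard Gaussian noise. As an observation of $\tilde X_i$, the pair $(Z_i,Y_i')$ has signal-to-noise matrix $B_3-I\succeq B_1-I$. Bob's channel is therefore a degraded version of it, and
$$I(M;Y^n)-I(M;Z^n)\le I(M;Y'^n|Z^n)\le h(Y'^n|Z^n)-h(\xi'^n).$$

The linear estimator of $\tilde X_i$ from $Z_i$ designed for identity covariance has average error second-moment matrix at most $B_2^{-1}$. By the Gaussian maximum-entropy bound, the right side is at most
$$\frac n2\log\det(I+FB_2^{-1}F)=\frac n2\log\det K'=n\Phi(\bar Q,\Gamma).\qquad∎$$

## Appendix B: Corollary 4 and the example

**The corollary.** In the scalar model, $\max_QL(Q)=P\sigma^2/(P+\sigma^2)$. Lemma 5 and Step 3 of Sec. VII-B do not use Bob's noise. They prove both claims when $N$ is at least this value.

For smaller $N$, Bob can add noise of variance $\nu$ and apply Theorem 1 with $Q=P$. In one dimension, $R_{\rm sec}=\max(I_B-I_J,0)$. As $\nu\downarrow0$, $I_B$ increases to the scale-and-babble minimum, by compactness of the set of attacks. That minimum is $C_{\rm rand}$, which exceeds $C_J$ in this range [1], [3].

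Conversely, scale-and-babble gives Bob a Gaussian channel with capacity arbitrarily close to $C_{\rm rand}$. The scalar Gaussian wiretap bound then gives $C_{\rm sec}\le C_{\rm rand}-C_J$. ∎

**The example.** Let $q_1,q_2$ be the diagonal entries of $Q$. Then
$$L(Q)\le q_1+\frac{16q_2}{1+4q_2},$$
with equality for diagonal $Q$. Since $q_1+q_2\le\frac54$, the condition $L(Q)>3$ forces $q_2>\frac14$. It holds for diagonal $Q$ of trace $\frac54$ with $q_2$ slightly above $\frac14$.

Gaussian jamming of power $3$ on the first antenna gives $\Gamma_\theta=\operatorname{diag}(\frac14,1)\preceq E^TE+\operatorname{diag}(\frac14,0)$. Since $\Phi$ is nondecreasing in $\Gamma$,
$$R_{\rm sec}(Q)\le\tfrac12\log(1+q_1/4).$$
For diagonal $Q$, the coordinate $X_1$ is independent of $(Z,S)$. Lemma 6 with $n=1$ and $M=X_1$ then gives the reverse inequality. Hence $C_{\rm sec}=\frac12\log\frac54$, while the unrestricted maximum is $\frac12\log\frac{21}{16}$.

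The first antenna alone has $L\le\frac54<3$, and the second alone has $R_{\rm sec}=0$. Finally, whenever $q_2>\frac14$, the same attack gives
$$I_B(Q)-I_J(Q)\le\frac12\log\frac{(1+q_1/4)(1+q_2)}{1+4q_2}\le\frac12\log\frac{25}{32}<0.\qquad∎$$
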